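# Convex ordered median problems in median complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex ordered median problem is known to be solvable in near-linear time on trees and in rectilinear space of fixed dimension. We show that, among finite complexes of rectilinear boxes, the median complexes are exactly those on which all local optima of all such problems are global. On an explicitly given median complex of any dimension we solve the problem exactly in $m(L+\log m)^{O(1)}$ time, where $m$ counts nodes and demand points and the data are $L$-bit integers. In fixed dimension a near-linear number of arithmetic operations suffices. For fixed dimension and unit edge lengths we also find a best node in $O(m\log^3 m)$ time, by extending the Doignon–Bell–Scarf theorem from the integer lattice to median graphs.

*Keywords:* Location theory; Ordered median; Median graphs; CAT(0) cube complexes; Algorithms; Helly theorems

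## 1. Introduction

Ordered median functions give a common description of the median, center, centdian and $k$-centrum objectives. Kalcsics, Nickel, Puerto and Tamir [16] solved the convex single facility problem in near-linear time in two settings. On trees they used centroid decomposition, and in rectilinear space of fixed dimension they used multidimensional parametric search. In this paper we identify the class of spaces behind these two cases and give near-linear algorithms for the whole class.

The model is as follows. A *box complex* $X$ is a finite connected complex of boxes in which two boxes meet in a common face or not at all. Each box carries the rectilinear metric, and $\rho(x,y)$ is the length of a shortest path in $X$. Networks are the box complexes of dimension one. We write $V$ for the set of nodes, $N=|V|$, and $d\geq1$ for the dimension. We are given demand points $p_1,\dots,p_n\in X$, weights $w_i\geq 0$, and a vector $\Lambda$ with $0\leq\lambda_1\leq\dots\leq\lambda_n$. Put $m=N+n$. The *convex ordered median problem* is to minimize

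$$M_\Lambda(x)=\sum_{i=1}^n\lambda_i\,\rho_{(i)}(x)$$

over $X$, where $\rho_{(i)}(x)$ is the $i$th smallest of the numbers $w_j\rho(x,p_j)$.

For $g\geq0$, call $f_g(x)=\sum_i g_i\rho(x,p_i)$ a *Weber function*. Let $\Gamma$ be the convex hull of the vectors $(\lambda_{\sigma(i)}w_i)_{i=1}^n$ over all permutations $\sigma$. The rearrangement inequality gives

$$M_\Lambda(x)=\max_{g\in\Gamma}f_g(x).\tag{1}$$

A graph is *median* if, for any three nodes, exactly one node lies on a shortest path between each two of them. Filling each cube subgraph with a box gives a *median complex*. These are the CAT(0) cube complexes [10], here with the rectilinear metric. They include trees, boxes, products of trees, simple rectilinear polygons subdivided into rectangles, and bounded spaces of phylogenetic trees.

The closest earlier results concern particular objectives. Bénéteau, Chalopin, Chepoi and Vaxès [6] minimize a Weber function on a median complex in linear time. Bergé, Ducoffe and Habib [7] compute all node eccentricities of a median graph, and hence a central node, in $O(N\log^4N)$ time. Ogryczak and Tamir [21] solve the rectilinear $k$-centrum problem in linear time in fixed dimension. We know of no earlier subquadratic bound on general median complexes for the continuous center or the $k$-centrum.

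Our main tool replaces the centroid of a tree by a subcomplex on which the problem is a rectilinear one in fewer than $2d^2$ variables. A dual solution of that problem discards half of the remaining nodes. Since $d\leq\log_2N$, this gives a near-linear algorithm with no assumption on the dimension.

**Table 1.** Bounds for the convex ordered median problem. All algorithms are deterministic.

| Space | Facility | Assumption | Bound | Source |
|---|---|---|---|---|
| Tree | anywhere, or at a node | demand at nodes | $O(m\log^2m)$ | [16] |
| Rectilinear $\mathbb R^d$ | anywhere | $d$ fixed | $O(n\log^{2d}n)$ | [16] |
| Median complex | anywhere | $L$-bit integers | $m(L+\log m)^{O(1)}$ | Theorem 5 |
| Median complex | anywhere | $d$ fixed | $O(m\log^{4d^2}m)$ | Theorem 5 |
| Product of $r$ median complexesᵃ | anywhere | $L$-bit integers | $m(r+L+\log m)^{O(1)}$ | Theorem 6 |
| Median complex | at a node | $d$ fixed, unit lengths | $O((N+n\log n)\log^2N)$ | Theorem 10 |

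ᵃ Here $N$ is the sum of the numbers of nodes of the factors.

Bounds containing $L$ count bit operations, and the others count arithmetic operations. We do not improve the bounds of [16] for trees or for $\mathbb R^d$. Nor do we settle the question raised there about arbitrary finite candidate sets in the plane.

Section 2 characterizes median complexes by local optimality. Section 3 presents the continuous algorithms, and Section 4 treats the discrete model.

## 2. Median complexes and local optimality

We first recall the standard coordinates of a median complex $X$ [2,6,10]. A *wall* is a class of the equivalence relation on edges generated by being opposite in a square. All edges of a wall $h$ have the same length $\ell_h$. Deleting them splits the graph into two components, and a shortest path uses at most one of them.

Fix a root node $o$, and let $V_h$ be the component that does not contain $o$. Write $h\prec h'$, and call $h$ a *predecessor* of $h'$, if $V_{h'}\subsetneq V_h$. Two walls *conflict* if $V_h\cap V_{h'}=\emptyset$. A wall that conflicts with $h$ also conflicts with every successor of $h$. Two distinct walls *cross* if they are incomparable and do not conflict.

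The complex $X$ is the set of $x\in\prod_h[0,\ell_h]$ such that, for each wall $h$,

$$x_h>0\ \Longrightarrow\ \begin{cases}x_{h'}=\ell_{h'}&\text{for all }h'\prec h,\\ x_{h'}=0&\text{for all }h'\text{ in conflict with }h.\end{cases}\tag{2}$$

The distance is $\rho(x,y)=\|x-y\|$, where $\|\cdot\|$ always denotes the rectilinear norm. The nodes are the points $u\in X$ with $u_h\in\{0,\ell_h\}$ for all $h$, and $u\in V_h$ exactly when $u_h=\ell_h$. Raising the positive coordinates of $x\in X$ to their upper bounds gives a node $\lceil x\rceil$. The dimension $d$ is the largest number of pairwise crossing walls, and $2^d\leq N$. In particular,

$$\text{at most } d \text{ walls can be pairwise incomparable and free of conflicts.}\tag{3}$$

*Input and preprocessing.* The complex is given by its graph and edge lengths. A demand point is given by a node and its offsets along at most $d$ edges at that node. The graph has at most $dN$ edges, and its walls can be found in linear time [6].

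Take a breadth-first tree from $o$. Each $V_h$ is the disjoint union of the subtrees hanging from the tree edges in $h$. Hence there are fewer than $N$ walls, and the sum, minimum or maximum of given node values over every $V_h$ can be computed in $O(N)$ total time.

To find the immediate predecessors of $h$, take the edge of $h$ nearest to $o$ and its endpoint $b$ outside $V_h$. The support of $b$ is $\{h':h'\prec h\}$. Its maximal elements are the walls of the at most $d$ edges leading from $b$ towards $o$. Thus the diagram of $\prec$ is obtained in $O(dN)$ time.

An *ideal* is a set $I$ of walls closed under taking predecessors. Let $X_I$ consist of the points of $X$ that vanish outside $I$. Given a partition of $I$ into chains $C_1,\dots,C_k$, define

$$\psi(x)=\Bigl(\sum_{h\in C_1}x_h,\ \dots,\ \sum_{h\in C_k}x_h\Bigr)\in\mathbb R^k.$$

Chain coordinates of this kind are used in [8] to embed intervals. The set $\psi(X_I)$ is usually not convex, but the next lemma shows that nothing is gained by leaving it. Part (b) is an algorithmic and continuous form of Bandelt's theorem that median graphs are retracts of hypercubes [3].

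**Lemma 1.** (a) *For $y\in X_I$ and $p\in X$ we have $\rho(y,p)=\|\psi(y)-\psi(p)\|+\sum_{h\notin I}p_h$.*

(b) *Given $z\in\mathbb R^k$, one can find in $O(kN)$ time a point $y\in X_I$ such that*

$$\|\psi(y)-\psi(p)\|\leq\|z-\psi(p)\|\quad\text{for all }p\in X.$$

*If all lengths are one and $z$ is integral, then $y$ is a node.*

**Proof.** Call $x\in\prod_h[0,\ell_h]$ *packed* if it vanishes outside $I$ and, along each chain, every coordinate preceding a positive one is at its upper bound. If $x$ is packed and $p\in X$, the differences $x_h-p_h$ do not take both signs along a chain. Hence

$$\|x-p\|=\|\psi(x)-\psi(p)\|+\sum_{h\notin I}p_h.\tag{4}$$

Points of $X_I$ are packed, which proves (a).

For (b), first move each $z_j$ to the nearest point of $[0,\sum_{h\in C_j}\ell_h]$. This increases no distance to $\psi(X)$. Let $x$ be the packed point with $\psi(x)=z$.

Call $h$ *settled* if (2) holds for $h$. Scan the walls of $I$, successors before predecessors. While the current wall $h$ is unsettled, decrease $x_h$ and, at the same rate, do one of the following:

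- increase a coordinate $x_{h'}<\ell_{h'}$ with $h'\prec h$;
- decrease a coordinate $x_{h'}>0$ with $h'$ in conflict with $h$.

A move ends when one of its two coordinates reaches a bound, so each $h'$ is used at most once for $h$.

No move increases the distance to a point $p\in X$. If $p_h=0$, then $x_h$ approaches $p_h$. If $p_h>0$, then $x_{h'}$ approaches $p_{h'}$ by (2). In either case the gain in one coordinate covers any loss in the other.

Next we check that a wall $e$ scanned before $h$ stays settled. It is not a predecessor of $h$, so $x_e$ does not increase, and we may suppose $x_e>0$. Then $e$ does not conflict with $h$, because $x_h>0$. Also $h\not\prec e$, since otherwise (2) for $e$ would imply (2) for $h$. As $e$ and $h$ do not conflict, no predecessor of $h$ conflicts with $e$, and no wall in conflict with $h$ precedes $e$. So the move preserves (2) for $e$. The final point $y$ therefore lies in $X_I$, and (4) gives the required inequality. With unit lengths, moves preserve integrality.

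It remains to implement the scan. By the preceding paragraph, an unsettled current wall is the last positive wall of its chain. In any other chain $C_j$, the predecessors of $h$ form an initial segment and the walls in conflict with $h$ form a final segment. We fill the former from the bottom or empty the latter from the top. This keeps $x$ packed, so only $\psi(x)$ has to be stored. The moves involving $h$ and $C_j$ together shift $\psi_j(x)$ towards the interval

$$\Bigl[\min_{u\in V_h}\psi_j(u),\ \max_{u\in V_h}\psi_j(u)\Bigr]$$

until it is reached or $x_h=0$. This takes constant time. All the intervals are computed beforehand in $O(kN)$ time. □

Dearing, Francis and Lowe [13] showed that convexity of distances singles out trees among networks. Graphs in which locally optimal nodes of Weber functions are globally optimal were characterized in [4]. For box complexes we obtain the following.

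**Theorem 2.** *For a box complex $X$ the following are equivalent.*

1. *$X$ is a median complex.*
2. *For all demand points in $X$, every local minimum of every convex ordered median function is global.*
3. *For all demand points in $X$, every local minimum of every Weber function is global.*

**Proof.** Assume the first statement. With $\rho$ replaced by the norm, formula (1) extends $M_\Lambda$ to a convex function on the coordinate space. Let $x,x'\in X$ with $M_\Lambda(x')<M_\Lambda(x)$, and let $0<s<1$. Apply Lemma 1(b) to $z=(1-s)x+sx'$, with every wall as a separate chain. The resulting $y\in X$ satisfies $M_\Lambda(y)\leq M_\Lambda(z)<M_\Lambda(x)$. Taking $p=x$ in the lemma gives $\rho(y,x)\leq s\rho(x',x)$. Hence $x$ is not a local minimum.

The third statement is a special case of the second.

Assume the third statement. By the theorems of Gromov and Chepoi (see [10]), $X$ is a median complex if it is simply connected and has the following *flag property*: edges at a node that pairwise span squares together span a box. We verify both conditions.

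Suppose that $X$ is not simply connected. By compactness it has a shortest non-contractible loop, say of length $3\alpha>0$. Let $a,b,c$ divide the loop into three equal arcs, and put $f=\rho(\cdot,b)+\rho(\cdot,c)$. Take $x$ with $\rho(x,a)<\alpha/2$, and join it to $a,b,c$ by shortest paths. The paths to $a$ and $b$ form, with the arc $ab$, a loop of length less than $3\alpha$, which is therefore contractible. The same holds for $a$ and $c$. Thus the path $b,x,c$ together with the arc $cb$ is non-contractible, and $f(x)\geq2\alpha$. Since $f(a)\leq2\alpha$, the point $a$ is a local minimum of value $2\alpha$. But $f(b)\leq\alpha$, a contradiction.

Suppose that the flag property fails at a node $u$. Then there are $s\geq3$ edges at $u$ that span no box, although any $s-1$ of them do. Points near $u$ are described by non-negative coordinates along the edges at $u$, with supports that span boxes. Their distance is the rectilinear distance of these coordinates, because one can travel through the coordinatewise minimum.

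Let $e_1,\dots,e_s$ be the unit vectors of the $s$ edges. For small $\eta>0$, place a demand point $p_j=\eta\sum_{i\neq j}e_i$ of weight $g_j=s+j$ for each $j$. Each weight is less than half of the total weight $W$. Near $u$,

$$f_g(x)=\sum_{i=1}^s\bigl(g_ix_i+(W-g_i)|x_i-\eta|\bigr)+W\sum_{\text{other edges }e}x_e .$$

A point close to $p_j$ has $x_i>0$ for all $i\neq j$, $i\leq s$, and therefore $x_j=0$. Every other term is minimized at $p_j$. So each $p_j$ is a local minimum. The values $f_g(p_j)=2\eta(W-g_j)$ are distinct, again a contradiction. □

## 3. Finding the convex ordered median of a median complex

Lemma 1 turns the problem into a convex program with one variable per wall. There may be $N-1$ walls, so this alone is not fast enough. We show that a logarithmic number of programs with few variables suffices.

### 3.1. The problem restricted to an ideal

Fix an ideal $I$ partitioned into $k$ chains. For $z\in\mathbb R^k$ put

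$$D_i(z)=\|z-\psi(p_i)\|+\sum_{h\notin I}p_{ih},\qquad R(z)=\max_{g\in\Gamma}\sum_i g_iD_i(z).$$

The data of these functions are computed along the breadth-first tree in $O((k+d)m)$ time. By Lemma 1, the minimum $t$ of $R$ over $\mathbb R^k$ equals the minimum of $M_\Lambda$ over $X_I$, and a minimizer of $R$ can be converted into one of $M_\Lambda$ on $X_I$.

A *minorant* is an affine function $a$ on $\mathbb R^k$, stored with a vector $g\in\Gamma$ such that $a\leq\sum_i g_iD_i$. Convex combinations of minorants are minorants. Evaluating $R(z)$ takes $O(n(k+\log n))$ time. The sorting permutation and the signs of the coordinates of the vectors $z-\psi(p_i)$ then give a minorant with $a(z)=R(z)$.

We need a minorant that is identically equal to $t$. Its vector $g$ satisfies

$$f_g(y)\geq t\quad\text{for all }y\in X_I,\tag{5}$$

and we call $g$ a *certificate*.

**Lemma 3.** *A minimizer of $R$ and a certificate can be found*

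(a) *in $n(k+L+\log m)^{O(1)}$ time, if lengths, offsets, weights and entries of $\Lambda$ are $L$-bit integers;*

(b) *with $O(n\log^{2k+1}n)$ arithmetic operations, if $k$ is fixed.*

**Proof.** (a) The epigraph of $R$ is a polyhedron in $\mathbb R^{k+1}$ defined by inequalities $\tau\geq a(z)$ whose coefficients have $O(L+\log m)$ bits. Evaluation of $R$ is a separation oracle that returns such inequalities. For such a polyhedron, the ellipsoid method finds an optimal point and an optimal dual solution supported on inequalities returned by the oracle [15, Theorem 6.4.9 and Lemma 6.5.15]. The number of calls, the size of the queries and the remaining work are polynomial in $k+L+\log m$. When $\tau$ is minimized, the dual solution is a convex combination of minorants that is identically $t$.

(b) We follow the search scheme of Cohen and Megiddo [12], keeping track of the certificate. We show by induction on $s$ that, for an $s$-dimensional flat $A$, one can find in $O(n\log^{2s+1}n)$ time a minimizer of $R$ on $A$ and a minorant equal to $\min_AR$ throughout $A$. For $s=0$ this is one evaluation.

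For $s>0$, maintain a list of minorants and a relatively open polyhedron $P\subseteq A$, initially $A$. To *query* a hyperplane $A'$ of $A$, solve the problem on $A'$ recursively, obtaining a value $t'$ and a minorant $a'$. Add $a'$ to the list and replace $P$ by $P\cap\{a'<t'\}$. Afterwards $P$ is empty or lies strictly on one side of $A'$.

Given a set of hyperplanes of $A$, one can partition $A$ in linear time into a constant number of possibly unbounded simplices, each with interior met by at most half of the hyperplanes [9]. Querying the facet hyperplanes confines $P$ to one such interior. By repetition, $O(\log n)$ queries and $O(n)$ further time make $P$ disjoint from any $O(n)$ given hyperplanes.

Apply this first to the hyperplanes $z_j=\psi_j(p_i)$, so that all $D_i$ become affine on $P$. Then apply it to the comparisons in each of the $O(\log n)$ layers of a sorting network [1] for the functions $w_iD_i$. Comparisons that are constant on $A$ need no query, and we stop if $P$ becomes empty. If $P$ is nonempty at the end, $R$ is affine on it. One evaluation then gives a minorant equal to $R$ on $P$, which we add to the list.

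Let $R'$ be the maximum of the listed minorants. Then $R'\leq R$, with equality on $P$. At each point of $A\setminus P$, some query gives $R'\geq t'\geq\min_AR$. Hence $\min_AR'=\min_AR$. Minimizing $R'$ is a linear program of fixed dimension with $O(\log^2n)$ constraints, and its dual gives the required minorant. If its value equals some $t'$, a minimizer of $R$ on $A$ is already known. Otherwise every minimizer of $R'$ lies in $P$ and so minimizes $R$. There are $O(\log^2n)$ recursive calls, which gives the bound. □

### 3.2. A substitute for the centroid

Let $\pi$ be a non-negative weighting of the nodes with $\pi(V)>0$, and let $\delta>0$. Call a wall *heavy* if $\pi(V_h)>\delta\pi(V)$, and *light* otherwise. Let $I$ be the set of heavy walls. For $x\in X$, let $x^I$ be obtained by setting the light coordinates to zero.

**Lemma 4.** (a) *The set $I$ is an ideal, so $x^I\in X_I$. It can be partitioned into fewer than $d/\delta$ chains in $O(d^2\delta^{-1}N\log N)$ time.*

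(b) *For each $g\geq0$ one can find in $O(N+dn)$ time a set $S(g)\subseteq V$ such that $\pi(S(g))\leq d\delta\,\pi(V)$ and*

$$f_g(x)\geq f_g(x^I)\quad\text{whenever }\lceil x\rceil\notin S(g).$$

**Proof.** (a) Predecessors of heavy walls are heavy. Let $\mathcal A$ be an antichain of heavy walls. By (3), a node lies in at most $d$ of the sets $V_h$ with $h\in\mathcal A$. Thus $\sum_{h\in\mathcal A}\pi(V_h)\leq d\pi(V)$, and $|\mathcal A|<d/\delta$. Dilworth's theorem gives the partition.

To compute it, we use the following result [19]. An acyclic digraph with $\nu$ vertices, $\mu$ arcs and largest antichain of size $k$ can be covered by $k$ paths in $O(k(\nu+\mu)\log\nu)$ time. Apply this to the diagram of $I$, and assign each wall to one path through it.

(b) We have $f_g(x)=\sum_h\varphi_h(x_h)$ with $\varphi_h(s)=\sum_ig_i|s-p_{ih}|$. Call $h$ *attracting* if the demand points with $p_{ih}>0$ carry more than half of the total weight $\sum_ig_i$. If $h$ is not attracting, the convex function $\varphi_h$ has a non-negative right derivative at zero, so $\varphi_h(x_h)\geq\varphi_h(0)$.

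Let $S(g)$ be the union of the sets $V_h$ over the light attracting walls. If $\lceil x\rceil\notin S(g)$, then $x_h=0$ for all these walls, and the stated inequality follows.

For any two attracting walls, some demand point is positive in both coordinates. By (2), the two walls do not conflict. By (3), the set of light attracting walls therefore has at most $d$ minimal elements. Their sets $V_h$ cover $S(g)$, and each has weight at most $\delta\pi(V)$.

The attracting walls are found by subtree sums, with at most $d$ corrections for the offsets of each demand point. One more traversal of the tree marks $S(g)$. □

For a tree and $\delta=1/2$, the subcomplex $X_I$ is the path from the root to a centroid.

*The algorithm.* We maintain a set $U$ of nodes, initially $V$, and the best point found so far. While $U\neq\emptyset$, we perform the following round.

1. Let $\pi$ be the indicator of $U$ and let $\delta=1/(2d)$. Partition the heavy walls into $k<2d^2$ chains.
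2. Find a best point of $X_I$, its value $t$ and a certificate $g$.
3. Replace $U$ by $U\cap S(g)$.

*Correctness.* We claim that every point $x$ strictly better than all points found so far has $\lceil x\rceil\in U$. Indeed, if $\lceil x\rceil$ is removed in some round, then (1), Lemma 4(b) and (5) give

$$M_\Lambda(x)\geq f_g(x)\geq f_g(x^I)\geq t.\tag{6}$$

So the best point found is optimal once $U$ is empty.

*Complexity.* Each round removes at least half of $U$, so there are at most $1+\log_2N$ rounds. Since $d\leq\log_2N$, we always have $k=O(\log^2N)$, and Lemma 3(a) applies. The conversion in Lemma 1 only adds, subtracts and compares numbers with a common denominator, so their sizes stay polynomial in $L+\log m$. For fixed $d$, Lemma 3(b) bounds a round by $O(N\log N+n\log^{4d^2-1}n)$ operations. We have proved the main result.

**Theorem 5.** *Let $X$ be a median complex given by its graph, and let $m$ be the total number of nodes and demand points.*

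1. *If the data are $L$-bit integers, a convex ordered median can be computed exactly in $m(L+\log m)^{O(1)}$ time. The constants do not depend on the dimension.*
2. *If the dimension $d$ is fixed, it can be computed for arbitrary real data with $O(m\log^{4d^2}m)$ arithmetic operations.*

### 3.3. Products and implicitly given complexes

Let $X=X^1\times\dots\times X^r$ be a product of median complexes, with distances added over the factors. Its graph may be far larger than those of the factors. We avoid constructing it by using Clarkson's reweighting idea [11].

Now let $V$ be the disjoint union of the node sets of the factors, and $N=|V|$. For a wall $h$, take $V_h$ within its own factor. Walls of different factors cross, and $d\leq r\log_2N$. Each chain lies in one factor, so Lemma 1 applies factor by factor. The proof of Lemma 4 is unchanged, except that the condition in part (b) becomes that none of the nodes $\lceil x^1\rceil,\dots,\lceil x^r\rceil$ lies in $S(g)$.

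Start with $\pi\equiv1$ and put $\delta=1/(2dr)$. In each round, solve the problem on $X_I$, which needs fewer than $2d^2r$ chains. Then double $\pi$ on $S(g)$. This multiplies $\pi(V)$ by at most $1+1/(2r)$.

Fix an optimal point $x$. By (6), every round with $t>M_\Lambda(x)$ doubles the weight of one of the $r$ nodes $\lceil x^j\rceil$. If the first $T$ rounds are all of this kind, then

$$2^{T/r}\leq N e^{T/(2r)},$$

and so $T<6r\ln N$. Thus the best point found in $\lceil6r\ln N\rceil$ rounds is optimal.

**Theorem 6.** *On a product of $r$ median complexes whose graphs have $N$ nodes in total, the convex ordered median problem with $L$-bit integer data can be solved exactly in $m(r+L+\log m)^{O(1)}$ time, where $m=N+n$.*

A median complex may also be given only by its $q$ walls, with their lengths, order and conflicts. It can then have up to $2^q$ nodes. For integer data the problem remains polynomial: apply Lemma 3(a) with one chain per wall, followed by the $O(q^2)$ moves of Lemma 1. An example is the space of edge-weighted phylogenetic trees under the weighted Robinson–Foulds distance. There the walls are the splits occurring in the input trees, and incompatible splits conflict.

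## 4. The discrete model

In this section all edge lengths are one and the facility must be a node. The demand points may still lie anywhere in $X$. On a tree it is enough to examine the ends of an edge containing a continuous optimum [16]. In higher dimension the problem involves integer programming, and optimality over the nodes of $X_I$ generally needs several Weber functions as a certificate.

The theorem of Doignon, Bell and Scarf [14,5,22] states that finitely many convex sets in $\mathbb R^k$ share an integer point if any $2^k$ of them do. It yields a certificate with $2^k$ functions. This is too many, because Lemma 4 would then require $2^kd\delta<1$, while $k$ may be close to $d/\delta$. We need a bound that depends on $d$ alone.

### 4.1. A Helly theorem for the nodes

On a sequence of nodes, each wall reads a binary word, formed by its coordinate at each node. Call a word *simple* if it changes letter at most once, or if all its letters but one are equal.

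**Lemma 7.** *For all $d$ and $s$ there is a number $K$ with the following property. In a median complex of dimension at most $d$, every sequence of $K$ nodes has a subsequence of length $s$ on which all walls read simple words.*

**Proof.** Call four positions *twisted* if some wall reads $0101$, $0110$ or a complement of these on them. A word that is not simple gives a twisted quadruple, namely the positions of its first and last $0$ and its first and last $1$. By Ramsey's theorem, it suffices to bound, in terms of $d$, the length of a sequence in which every quadruple is twisted.

Choose a witness wall for each quadruple. Color the quadruple by the four letters of its witness. Color a quintuple by recording, for each of its five quadruples, the letter of the witness at the remaining position. If the sequence is long enough, Ramsey's theorem gives a subsequence of any prescribed length $2b+1$ on which both colorings are constant. On it, the witness of $i<j<k<l$ reads fixed letters at these four places, and a fixed letter throughout each of the five gaps they determine.

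Consider quadruples of even positions, so that all gaps are nonempty. Call one of the four places *essential* if its letter and those of its two adjacent gaps are not all equal. With at most one essential place the word would be simple, and a simple word cannot witness a twisted quadruple. So at least two places are essential.

The word determines the positions of the essential places: they are the even $t$ for which the letters at $t-1,t,t+1$ are not all equal. Hence the walls read at least $\binom b4/b^2$ distinct nonzero words.

We bound this number from above by Lomonosov's count for cross-free families (see [17]). Walls that read distinct words with the same number $c$ of ones are pairwise incomparable. By (3), each position is a one in at most $d$ of these words, so there are at most $d(2b+1)/c$ of them. Summing over $c$ gives $O(db\log b)$ words. This is a contradiction when $b$ is large in terms of $d$. □

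A node $y$ is a *midpoint* of the nodes $u$ and $u'$ if $2\rho(y,p)\leq\rho(u,p)+\rho(u',p)$ for all $p\in X$. The next lemma replaces the parity argument for the integer lattice.

**Lemma 8.** *There is a number $C(d)$ such that, for unit lengths, dimension at most $d$ and any ideal $I$, among any $C(d)$ nodes of $X_I$ some two have a midpoint in $X_I$.*

**Proof.** Suppose first that the walls separating $u$ and $u'$ can be partitioned into non-crossing pairs. In the two coordinates of such a pair, one of the four binary patterns occurs at no node. The nodes $u$ and $u'$ have two complementary patterns, so exactly one pattern remains. Give a vector $z$ this remaining pattern on every pair, and let it agree with $u$ and $u'$ elsewhere.

On each pair, the distance from any node to $z$ is at most one, whereas its distances to $u$ and $u'$ add up to two. Thus $2\|z-p\|\leq\rho(u,p)+\rho(u',p)$ for all nodes $p$. Both sides are affine in $p$ on the unit cube, so the inequality holds for all $p\in X$. Since $z$ vanishes outside $I$, Lemma 1 with singleton chains turns it into a midpoint in $X_I$.

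It remains to find two nodes whose separating walls can be paired in this way. Take a long subsequence $u_1,\dots,u_s$ from Lemma 7. For $1<i<s$, let $P_i$ be the set of walls whose word is constant except at position $i$. For $1<i<j<s$, let $Q_{ij}$ be the set of walls whose word changes exactly once, between positions $i$ and $j$. The walls separating $u_i$ and $u_j$ form the disjoint union $P_i\cup Q_{ij}\cup P_j$. Also, $Q_{ik}$ is the disjoint union of $Q_{ij}$ and $Q_{jk}$ for $i<j<k$.

In each $P_i$ and each $Q_{ij}$, choose a maximal family of disjoint non-crossing pairs, and number the leftover walls. The leftovers of one set cross pairwise, so there are at most $d$ of them. Color a quadruple $1<i<j<k<l<s$ by the following data:

- the numbers of leftovers of $P_i$ and of $Q_{ij}$;
- the indices $a$ for which the $a$th leftovers of $P_i$ and $P_k$ exist and cross;
- the indices $a$ for which the $a$th leftovers of $Q_{ij}$ and $Q_{kl}$ exist and cross.

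The number of colors depends only on $d$. For $s$ large in terms of $d$, Ramsey's theorem gives $2d+8$ positions on which the color is constant. Rename them $1,\dots,2d+8$, keeping the sets already defined.

Both index sets in this color are empty. Otherwise either $P_1,P_3,\dots,P_{2d+1}$ or $Q_{12},Q_{34},\dots,Q_{2d+1,2d+2}$ would supply $d+1$ pairwise crossing walls. We can therefore pair the leftovers of $P_1$ with those of $P_5$, those of $Q_{12}$ with those of $Q_{34}$, and those of $Q_{23}$ with those of $Q_{45}$. Together with the pairs chosen inside these six sets, this pairs all walls separating $u_1$ and $u_5$. □

**Theorem 9.** *Let $X$ be a median complex of dimension at most $d$ with unit lengths, and let $I$ be an ideal, for instance the set of all walls. Let $f_1,\dots,f_s$ be Weber functions. If no node of $X_I$ satisfies all the inequalities $f_j<t_j$, then the same is true of some subsystem of fewer than $C(d)$ inequalities.*

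**Proof.** We argue as Bell [5] and Scarf [22] do for the lattice. Assume that the system is minimal among those with no solution. For $j=1,\dots,s$ in turn, raise $t_j$ to the minimum of $f_j$ over the nodes of $X_I$ that satisfy all the other current inequalities. Such nodes exist by minimality. Let $u_j$ attain this minimum.

The system still has no solution, and at the end

$$f_j(u_j)=t_j,\qquad f_j(u_i)<t_j\quad(i\neq j).$$

If $s\geq C(d)$, two of these nodes, say $u_a$ and $u_b$, have a midpoint $y$ in $X_I$. Then $f_j(y)\leq(f_j(u_a)+f_j(u_b))/2<t_j$ for every $j$, a contradiction. □

### 4.2. Finding a best node

Fix $d$ and put $\delta=1/(2dC(d))$. We use the rounds of Section 3.2 with this value of $\delta$. The number $k$ of chains is then bounded by a constant.

*Optimizing over the nodes of $X_I$.* Maintain a set $Z\subseteq\mathbb Z^k$, initially the image under $\psi$ of the nodes of $X_I$. While $Z\neq\emptyset$, proceed as follows.

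Compute a subset $A\subseteq Z$ of constant size such that the fractions of $A$ and of $Z$ in any halfspace differ by at most $2^{-k-1}$. This takes $O(|Z|)$ deterministic time [20]. Consider all subsets of $A$ with more than $(1-2^{-k})|A|$ elements. Any $2^k$ of them have a common element, so their convex hulls share an integer point $z$ by the Doignon–Bell–Scarf theorem. Finding $z$ is a mixed integer program with a constant number of variables and constraints and $O(\log N)$-bit coefficients. It takes $(\log N)^{O(1)}$ time [18]. Every closed halfspace containing $z$ contains at least $2^{-k}|A|$ points of $A$, and hence at least $2^{-k-1}|Z|$ points of $Z$.

Evaluate $R(z)$, obtaining a minorant $a$ and its vector $g$. By Lemma 1, find and record a node of $X_I$ of value at most $R(z)$. Then delete from $Z$ all points $z'$ with $a(z')\geq a(z)$. If $\psi(u)$ is deleted, then

$$M_\Lambda(u)\geq f_g(u)\geq a(\psi(u))\geq R(z).$$

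A constant fraction of $Z$ is deleted, so $Z$ is empty after $O(\log N)$ steps. Let $t$ be the best value recorded in these steps. Every node $u$ of $X_I$ then satisfies $f_g(u)\geq t$ for one of the $O(\log N)$ vectors $g$ obtained.

*Reducing the certificate.* Crossing a wall $h$ away from the root changes $f_g$ by $\sum_ig_i(1-2p_{ih})$. Subtree sums therefore give the values of $f_g$ at all nodes in $O(m)$ time. Discard vectors one at a time, as long as every node of $X_I$ retains a vector with $f_g\geq t$. With one counter per node this takes $O(N\log N)$ time. By Theorem 9, fewer than $C(d)$ vectors remain.

*Halving.* Intersect $U$ with the union of the sets $S(g)$ over the remaining vectors. By Lemma 4(b), the new set has at most $C(d)\,d\delta|U|=|U|/2$ elements. If a node $x$ is removed, then $x^I$ is a node of $X_I$, so one of the remaining vectors has $f_g(x^I)\geq t$. For that vector (6) holds, and $x$ is no better than a recorded node.

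There are $O(\log N)$ rounds. Each consists of $O(\log N)$ steps of cost $O(N+n\log n)$, and $O(m\log N)$ further work. This gives our last result.

**Theorem 10.** *For fixed $d$, a node minimizing a convex ordered median function on a median complex of dimension $d$ with unit edge lengths, given by its graph, can be found with $O((N+n\log n)\log^2N)$ arithmetic operations.*

The exponent of the logarithm does not depend on $d$. The hidden constant comes from Ramsey's theorem and is very large.
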